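# Interbank Lending without a Potential: Exact Equilibria in Strongly Polynomial Time for a Fixed Corridor

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong, de Keijzer, Wang and Ventre compute the equilibrium of an interbank lending game by maximising a potential function. The potential disappears once lenders disagree about credit risk. We give an exact algorithm that needs no potential. It applies to any network that conserves cash, has bounded links, and values each loan by an affine function of its volume and of the rates at its two ends.

The number of arithmetic operations is polynomial in the size of the network and in $\log\Gamma$, where $\Gamma$ is the largest factor by which a link weights one rate against the other. It does not depend on budgets, exposure limits, spreads or price impacts. If the weights come from repayment probabilities and expected losses are non-negative, a corridor $0<r_{\min}<r_{\max}$ lets us take $\Gamma\le r_{\max}/r_{\min}$. For each fixed corridor the algorithm is then strongly polynomial. We also obtain a polynomial-time algorithm for exact Wardrop equilibria on parallel roads with any number of classes and class-specific increasing affine costs.

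## 1 Introduction

A bank that ends the day short of reserves borrows them from a bank that has too many. The two standing facilities of the central bank confine the rate on such a loan to a corridor. Inside the corridor, the market is far from uniform. Banks trade with approved counterparties up to set limits, and cash may pass through several dealers. A few large lenders move rates, while many small ones take them as given. When a loan is unsecured, the lender also discounts the promised rate by its own estimate of the chance of repayment.

Tong et al. [1] model this market as a game in which lenders divide their budgets among borrowers whose rates fall linearly with supply. They find its equilibrium in strongly polynomial time and show that several natural dynamics converge to it. All their lenders value a loan in the same way, which gives the game a concave potential. With differing credit assessments there is in general no potential, and the equilibria of the market can form a non-convex set. We ask whether an equilibrium can still be found exactly, in a number of steps that does not depend on the banks' balance sheets.

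### 1.1 Our Contributions

In Section 2, we define *lending networks*, which allow for intermediation, exposure limits, private credit assessments and price impact. In Section 3, we prove our main result, Theorem 3.5. For a feasible network with $N$ banks and $M$ links, an exact equilibrium can be computed with
$$O\big(M^3+M^2N^5\log^2(2M\Gamma)\big)$$
arithmetic operations on numbers of polynomial size. The running time is therefore always polynomial, and it is strongly polynomial whenever $\log\Gamma$ is polynomial in $M$. The case $\Gamma=1$ is the minimum-cost flow problem with separable convex quadratic costs and finite capacities. Two consequences follow.

- For every fixed corridor with $r_{\min}>0$, the corridor markets and the lending games with credit assessments of Section 2.2 can be solved in strongly polynomial time. The lenders may be any mixture of strategic banks and price takers.
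- Multiclass Wardrop equilibria on parallel roads with increasing affine costs can be computed exactly in polynomial time.

In Section 4, we analyse the dynamics that drives the algorithm. Banks trade using a coarse grid of rates, and after each session every bank halves the one tick in which it finished. Most banks may finish far from their equilibrium rates, and we cannot tell which. However, we show that a large error anywhere forces some bank to finish in a wide tick that lies near its equilibrium rate. There are few such ticks, and each is halved only once.

We do not remove the dependence on $\log\Gamma$. For unrestricted weights, our bound is polynomial but not strongly polynomial.

### 1.2 Related Work

Végh [2] gave a strongly polynomial algorithm for separable convex quadratic flows. Cui et al. [3] extended Tardos's theorem [4] to separable convex quadratic programs, and a recent preprint [5] gives a strongly polynomial algorithm for linear programming. These results concern convex problems and do not cover ours. Garg and Végh [6] solve linear exchange markets in strongly polynomial time. Their price comparisons are homogeneous, whereas ours combine a weight, a spread and a price impact.

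Harks and Timmermans [7] compute exact equilibria of multimarket Cournot games with firm-specific affine prices in weakly polynomial time. Harks [8] treats polymatroid strategy sets, and Hajiaghayi and Mahdavi [9] approximate equilibria for concave polynomial prices. In these works every player is strategic and is listed individually. For price takers on parallel roads, Gairing et al. [10] find a convex potential for special costs, and Meunier and Pradeau [11] give a polynomial algorithm when the number of classes is fixed. We know of no earlier polynomial exact algorithm for general affine costs and an unrestricted number of classes.

Lending networks are an affine form of the equilibrium flows of Galichon et al. [12], with volume-dependent terms added. They are also related to trading networks with frictions [13]. For unit-demand matching with piecewise linear utilities, there are exact algorithms going back to Alkan (see the account in [14]) and an approximation scheme [15]. These do not treat divisible volumes with price impact.

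Several of our ingredients are borrowed. Comparing two states across a cut is the classical argument for M-functions and matching markets [16, 17]. Our trading session is an ascending auction [18] with the path and cycle updates used for stable flows [19]. The outer loop follows Tardos's variable fixing [4] and Végh's trial-and-error scheme [2]. The new ingredients are Lemma 3.2 and the tick-halving dynamics built on it.

## 2 Preliminaries

### 2.1 Lending Networks

A *lending network* has nodes $V=\{0,1,\dots,N\}$ and a set $E$ of $M$ directed links, which may be parallel. Node $0$ stands for the central bank and outside customers. Every other node $v$ is a *bank* with a cash need $b_v$, negative for a surplus.

A link $e=(u,v)$ with $u\ne v$ carries loans from $u$ to $v$. It has finite bounds $\underline x_e\le\bar x_e$, a *weight* $\gamma_e>0$, a *spread* $\kappa_e$ and a *price impact* $\rho_e\ge0$. Links incident to node $0$ have weight $1$. All data are rational. Adding links with both bounds zero if necessary, we assume that the underlying undirected graph is connected, so $M\ge N$. We write
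$$\Gamma=\max_{e\in E}\max\{\gamma_e,1/\gamma_e\},\qquad K=2(2\Gamma)^N.$$

**Flows and rates.** A flow $x\in\mathbb R^E$ is *feasible* if it respects the bounds and the net inflow at each bank $v$ is $b_v$. A *rate vector* is any $p\in\mathbb R^V$ with $p_0=0$. All norms are maximum norms. The *gap* of $e=(u,v)$ is
$$z_e(p)=p_v-\gamma_ep_u-\kappa_e .$$
Note that $|z_e(p)-z_e(q)|\le2\Gamma\|p-q\|$.

**Equilibrium.** A volume $x\in[\underline x_e,\bar x_e]$ is a *response* to a gap $z$ if
$$x>\underline x_e\ \Rightarrow\ z\ge\rho_ex,\qquad x<\bar x_e\ \Rightarrow\ z\le\rho_ex. \tag{1}$$
An *equilibrium* is a pair $(p,x)$ in which $x$ is feasible and each $x_e$ is a response to $z_e(p)$. Thus no link offers a profit from lending more or from lending less.

Suppose that $x$ and $x'$ are responses to $z$ and $z'$. Then (1) gives
$$x>x'\ \text{ or }\ \underline x_e<x=x'<\bar x_e\quad\Longrightarrow\quad z\ge z'. \tag{2}$$
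Let $f_e(z)$ be the largest response to $z$. If $\rho_e>0$, it is $z/\rho_e$ clipped to the bounds. If $\rho_e=0$, it is $\bar x_e$ for $z\ge0$ and $\underline x_e$ otherwise. In both cases $f_e$ is non-decreasing.

**Facilities.** To *add facilities* at rates $L_v<R_v$ is to give each bank $v$ two new links. The deposit link $(v,0)$ has gap $L_v-p_v$, and the lending link $(0,v)$ has gap $p_v-R_v$. Both have zero price impact and bounds $[0,\Omega]$. Here $\Omega$ is one more than the sum of the absolute values of all needs and bounds in the original network.

### 2.2 Corridor Markets and Lending Games

Fix $0<r_{\min}<r_{\max}$. Suppose that on each link between two banks, the lender expects to be repaid with probability $\pi_e\in(0,1]$ and expects a loss of $\ell_e\ge0$ per unit lent. It compares $\pi_ep_v-\ell_e$ with its own rate $p_u$. We therefore set $\gamma_e=1/\pi_e$, $\kappa_e=\ell_e/\pi_e$ and $\underline x_e=0$. Price impacts and links incident to node $0$ are unrestricted. Adding facilities at $r_{\min}$ and $r_{\max}$ gives a *corridor market*.

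Its equilibrium rates need not form a convex set. Take the corridor $[1,6]$, needs $b_1=-1$ and $b_2=1$, and two links from bank 1 to bank 2 with bounds $[0,2]$, no price impact, and gaps $p_2-p_1-2$ and $p_2-2p_1$. Both $(1,2)$ and $(3,5)$ are equilibrium rates. At their midpoint every gap is negative, so no cash moves.

The game of [1] has lenders $i\in[m]$ with budgets $c_i>0$ and borrowers $j\in[n]$ with demands $d_j>0$. Given loans $s_{ij}\ge0$ with $\sum_js_{ij}\le c_i$, borrower $j$ pays
$$r_j(s)=r_{\max}-a_j\sum_is_{ij},\qquad a_j=\frac{r_{\max}-r_{\min}}{d_j}.$$
A *lending game with credit assessments* also has exposure limits $s_{ij}\le\bar s_{ij}$, where $\bar s_{ij}\ge0$, probabilities $\pi_{ij}\in(0,1]$ and losses $\ell_{ij}\ge0$. Its utilities are
$$u_i(s)=\sum_j\big(\pi_{ij}r_j(s)-\ell_{ij}-r_{\min}\big)s_{ij}.$$
We let lender $i$ stand for $k_i$ identical banks that share its budget and limits equally, and we seek equilibria in which these banks act alike. The value $k_i=\infty$ describes price takers. The original game has $\pi_{ij}=1$, $\ell_{ij}=0$, $k_i=1$ and $\bar s_{ij}=c_i$. The cross derivatives $\partial^2u_i/\partial s_{ij}\partial s_{i'j}=-\pi_{ij}a_j$ are no longer symmetric in $i$ and $i'$, so in general there is no exact potential.

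Each bank's utility is concave in its own loans. By the KKT conditions, a profile $s$ is an equilibrium exactly when there are numbers $p_i\ge r_{\min}$, with equality if $i$ has unused budget, such that
$$\pi_{ij}\big(r_j(s)-a_js_{ij}/k_i\big)-\ell_{ij}-p_i \tag{3}$$
is positive only if $s_{ij}=\bar s_{ij}$ and negative only if $s_{ij}=0$.

To write this as a lending network, give lender $i$ the need $-c_i$ and each borrower the need $0$. With $C=1+\sum_ic_i$, use the following links.

| Link | Bounds | Gap | Price impact |
|---|---|---|---|
| $(i,0)$ | $[0,C]$ | $r_{\min}-p_i$ | $0$ |
| $(j,0)$ | $[-C,C]$ | $r_{\max}-p_j$ | $a_j$ |
| $(i,j)$ | $[0,\bar s_{ij}]$ | $p_j-(p_i+\ell_{ij})/\pi_{ij}$ | $a_j/k_i$ |

Depositing every budget is feasible, and no feasible flow reaches a bound $\pm C$ in the first two rows. The first row thus gives the condition on $p_i$, the second gives $p_j=r_j(s)$, and the third gives the condition on (3). Every equilibrium of the network is therefore an equilibrium of the game.

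## 3 Equilibrium Analysis

### 3.1 Existence and Uniqueness

**Lemma 3.1.** *A lending network that has a feasible flow has an equilibrium.*

The proof is in Appendix A.

Call a link *free* in $x$ if $\underline x_e<x_e<\bar x_e$. A network is *nondegenerate* if it has a feasible flow and the free links of every feasible flow connect $V$, ignoring directions. Appendix C shows that this can be assumed.

We use the following observation twice. Let $w$ be a circulation and let $T$ be a set of links that connects $V$. Draw an arc along each link with $w_e>0$, an arc against each link with $w_e<0$, and both arcs on each link of $T$ with $w_e=0$. The resulting digraph $H(w,T)$ is strongly connected. Indeed, if $w$ is nonzero somewhere on a cut, conservation supplies arcs across the cut in both directions. Otherwise a link of $T$ does.

A *box* $I$ consists of intervals $I_v=[l_v,h_v]$ with $I_0=\{0\}$. It *clears* if there is a feasible flow $x$ in which each $x_e$ is a response to $z_e(q)$ for some $q\in I$. The point $q$ may depend on $e$. Given an equilibrium $(p^*,x^*)$, an interval $J$ is *near* for $v$ if its distance from $p_v^*$ is at most its width $|J|$.

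**Lemma 3.2.** *Let $(p^*,x^*)$ be an equilibrium whose free links connect $V$, and let $I$ be a box that clears. Let $\omega$ be the largest width among the intervals $I_v$ that are near. Then for every node $v$, we have $|I_v|\le K\omega$, and every point of $I_v$ is within $K\omega$ of $p^*_v$.*

*Proof.* The interval $I_0$ is near, so $\omega$ is defined. By its definition,
$$|I_v|\le\max\{\omega,\operatorname{dist}(p_v^*,I_v)\}\quad\text{for all }v. \tag{4}$$

Let $x$ be the flow that clears $I$. Put $H=H(x^*-x,T)$, where $T$ is the set of free links of $x^*$. Consider an arc $u\to v$ of $H$, and let $q\in I$ be the point belonging to its link $e$. By (2),
$$p_v^*-q_v\ \ge\ g\,(p_u^*-q_u), \tag{5}$$
where $g=\gamma_e$ if $e=(u,v)$ and $g=1/\gamma_e$ if $e=(v,u)$. In both cases $1/\Gamma\le g\le\Gamma$.

Let $\delta_v=\max\{0,p_v^*-h_v\}$. We claim that every arc $u\to v$ satisfies
$$\max\{\omega,\delta_u\}\le2\Gamma\max\{\omega,\delta_v\}. \tag{6}$$
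This is clear if $\delta_u=0$. Otherwise (5) gives $p_v^*-l_v\ge\delta_u/\Gamma>0$, so $\operatorname{dist}(p_v^*,I_v)=\delta_v$. Then (4) yields
$$\delta_u/\Gamma\le p_v^*-l_v\le\delta_v+|I_v|\le2\max\{\omega,\delta_v\},$$
which proves (6).

Each node $u$ has a path in $H$ to node $0$ with at most $N$ arcs, and $\delta_0=0$. Hence $\delta_u\le(2\Gamma)^N\omega$.

Inequality (5) can also be written as $q_u-p_u^*\ge g^{-1}(q_v-p_v^*)$. The same argument on the reversed digraph therefore bounds $\max\{0,l_u-p_u^*\}$ by $(2\Gamma)^N\omega$. So every distance $\operatorname{dist}(p_u^*,I_u)$ is at most $K\omega/2$, and by (4) so is every width. ∎

In particular, a box that clears and has all widths at most $w$ lies within $Kw$ of $p^*$. Taking $w=0$ shows that a nondegenerate network has unique equilibrium rates.

### 3.2 Estimating the Equilibrium

Fix a nondegenerate network and an equilibrium $(p^*,x^*)$. Suppose we know disjoint sets $E^-$ and $E^+$ of links on which $x^*$ is at its lower and upper bound, respectively. Let $A$ be the set of remaining links, and put
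$$\sigma=\max_{e\in A}|z_e(p^*)-\rho_ex_e^*|.$$
We estimate $p^*$ by ignoring the bounds on $A$.

Choose a maximal forest $F$ among the links of $A$ with $\rho_e=0$. Let $A'$ consist of $F$ and the links of $A$ with $\rho_e>0$. Since $A$ contains all free links of $x^*$, both $A$ and $A'$ connect $V$. The *trial system* in the unknowns $(p,y)$ requires net inflow $b_v$ under $y$ at each bank $v$, together with
$$z_e(p)=\rho_ey_e\ \text{ on }A',\qquad y_e=0\ \text{ on }A\setminus A',\qquad y_e=\underline x_e\ \text{ on }E^-,\qquad y_e=\bar x_e\ \text{ on }E^+.$$

**Lemma 3.3.** *The trial system has a unique solution $(\hat p,\hat y)$, and $\|\hat p-p^*\|\le K\sigma$.*

*Proof.* Let $d$ be a rate vector and let $w$ be a circulation supported on $A'$. Suppose that for some $\tau\ge0$,
$$|d_v-\gamma_ed_u-\rho_ew_e|\le\tau\quad\text{for all }e=(u,v)\in A'. \tag{7}$$
On an arc $u\to v$ of $H(w,A')$, we have $d_u\le(d_v+\tau)/\gamma_e$ if its link is $(u,v)$, and $d_u\le\gamma_ed_v+\tau$ if its link is $(v,u)$. Either way, $\max\{\tau,d_u\}\le2\Gamma\max\{\tau,d_v\}$. Following a path to node $0$ gives $d_u\le K\tau$. Since $(-d,-w)$ also satisfies (7), we obtain $\|d\|\le K\tau$.

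The trial system is square. A solution $(d,w)$ of its homogeneous version satisfies (7) with $\tau=0$, so $d=0$. Then $w_e=0$ wherever $\rho_e>0$. Thus $w$ is a circulation on the forest $F$, and it is zero. The system is therefore nonsingular.

Now reroute the volume of $x^*$ on each link of $A\setminus A'$ along $F$, and call the result $y^*$. This changes no net inflow and no volume with $\rho_e>0$. Hence $(p^*-\hat p,\,y^*-\hat y)$ satisfies (7) with $\tau=\sigma$. ∎

We also need to measure the error of an estimate without knowing $p^*$.

**Lemma 3.4.** *Given any rate vector $\hat p$, we can use $O(M)$ maximum flow computations to find a number $\Delta$ with*
$$\frac{\|\hat p-p^*\|}{2K}\le\Delta\le2M\Gamma\,\|\hat p-p^*\|.$$
*If $\Delta=0$, we also obtain a flow $x$ such that $(\hat p,x)$ is an equilibrium.*

The proof is in Appendix B.

### 3.3 Algorithm

The algorithm calls the tick-halving dynamics of Section 4. Given intervals of width $W$ that contain the rates $p_v^*$, this dynamics returns a rate vector within $\eta$ of $p^*$. By Theorem 4.2, it uses $O(MN^3\log^2(K^2W/\eta))$ operations.

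**Algorithm 1.** *Equilibrium of a nondegenerate lending network.*

1. Set $E^-=E^+=\emptyset$.
2. Solve the trial system for $\hat p$, and compute $\Delta$ by Lemma 3.4. If $\Delta=0$, output the equilibrium found.
3. Set $\eta=\Delta/(9M\Gamma^2K)$. Run tick halving on the intervals $[\hat p_v-2K\Delta,\hat p_v+2K\Delta]$ to obtain $q$ with $\|q-p^*\|\le\eta$.
4. Move to $E^+$ each $e\in A$ with $z_e(q)>\rho_e\bar x_e+2\Gamma\eta$. Move to $E^-$ each $e\in A$ with $z_e(q)<\rho_e\underline x_e-2\Gamma\eta$. Return to Step 2.

**Theorem 3.5.** *For every lending network that has a feasible flow, an exact equilibrium can be computed with $O(M^3+M^2N^5\log^2(2M\Gamma))$ arithmetic operations and comparisons. All numbers have size polynomial in the input length. The algorithm thus runs in polynomial time, and it is strongly polynomial on any class in which $\log\Gamma$ is polynomially bounded in $M$.*

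*Proof.* Appendix C treats degenerate networks and the size of the numbers. Here we analyse Algorithm 1 on a nondegenerate network.

By Lemma 3.4, the intervals in Step 3 contain $p^*$, so that step is valid and $|z_e(q)-z_e(p^*)|\le2\Gamma\eta$. A link moved to $E^+$ has $z_e(p^*)>\rho_e\bar x_e$, and so $x_e^*=\bar x_e$ by (1). The same reasoning applies to $E^-$. The hypothesis of Section 3.2 therefore holds throughout.

Suppose that $\Delta>0$. Lemmas 3.3 and 3.4 give
$$\sigma\ge\frac{\Delta}{2M\Gamma K}>4\Gamma\eta.$$
Let $e\in A$ attain $\sigma$. By (1), either $z_e(p^*)=\rho_e\bar x_e+\sigma$ or $z_e(p^*)=\rho_e\underline x_e-\sigma$. In both cases Step 4 removes $e$ from $A$. Hence $\Delta=0$ within $M+1$ iterations, and the output is an equilibrium.

In the trial system, substituting $y_e=z_e(p)/\rho_e$ where possible leaves at most $2N$ unknowns. Solving it takes $O(M+N^3)$ operations, as does each maximum flow computation [20]. In Step 3 we have $K^2W/\eta=36M\Gamma^2K^4$, whose logarithm is $O(N\log(2M\Gamma))$. One iteration thus costs $O(M^2+MN^5\log^2(2M\Gamma))$ operations. Finally, $\log\Gamma$ is at most the input length. ∎

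**Corollary 3.6.** *Let $0<r_{\min}<r_{\max}$. An equilibrium of a corridor market, or of a lending game with credit assessments, can be computed with a number of operations polynomial in the number of links and in $\log(r_{\max}/r_{\min})$. For each fixed corridor, the algorithm is strongly polynomial.*

*Proof.* Delete every interbank link whose repayment probability is below $r_{\min}/r_{\max}$. The remaining network is feasible and has $\Gamma\le r_{\max}/r_{\min}$, so Theorem 3.5 applies. We check that zero volume is a response on each deleted link.

In a corridor market, every equilibrium rate of a bank lies in the corridor. Otherwise one of the bank's facilities would carry $\Omega$ and the other nothing, which is infeasible. A deleted link then has gap at most $r_{\max}-r_{\min}/\pi_e<0$. In a game, $p_j\le r_{\max}$ and $p_i\ge r_{\min}$ give the same inequality. ∎

**Corollary 3.7.** *Suppose that each class $i$ divides a demand $c_i>0$ among a nonempty set of parallel roads. Road $j$ costs it $\alpha_{ij}X_j+\beta_{ij}$ at total load $X_j$, where $\alpha_{ij}>0$. For rational data and any number of classes, an exact Wardrop equilibrium can be computed in polynomial time.*

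*Proof.* Give class $i$ the need $-c_i$ and each road the need $0$, and put $C=1+\sum_ic_i$. A link $(j,0)$ with bounds $[-C,C]$, gap $-p_j$ and price impact $1$ forces $p_j=-X_j$. For each allowed pair, use a link $(i,j)$ with bounds $[0,C]$, gap $p_j-(p_i+\beta_{ij})/\alpha_{ij}$ and no price impact. Condition (1) then says that every allowed road costs class $i$ at least $-p_i$, with equality on the roads it uses. ∎

## 4 Dynamics Analysis

Throughout this section, the network is nondegenerate and has equilibrium $(p^*,x^*)$. We are given intervals $[L_v,R_v]\ni p_v^*$ of a common width $W>0$. In a corridor market, the corridor itself will do.

Add facilities at the rates $L_v$ and $R_v$. The extended network has at most $3M$ links and the same $N$ and $\Gamma$. With zero volume on the new links, $(p^*,x^*)$ remains an equilibrium whose free links connect $V$. Lemma 3.2 therefore applies to the extended network.

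### 4.1 Trading Sessions

Each bank divides $[L_v,R_v]$ into finitely many consecutive closed intervals, called *ticks*. A *session* maintains a box $I$ with upper corner $h$, and a flow $x$.

The *target* of link $e$ is $f_e(z_e(h))$. A link $(u,v)$ is *open at $v$* if its volume is below its target, and *open at $u$* if its volume is above its target. Moving the volume towards the target brings cash to the end at which the link is open. The *shortfall* of a bank is its need minus its net inflow.

Initially $I_v=[L_v,L_v]$ for each bank, and each volume equals its target. While some bank has a positive shortfall, start a walk at that bank and keep crossing a link that is open at the current node. Stop at the first of three events.

1. **The walk reaches a bank $v$ at which no link is open.** Replace $I_v$ by the tick whose lower end is $h_v$.
2. **The walk repeats a bank.** Move all volumes on the cycle towards their targets by a common amount, until one reaches its target.
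3. **The walk reaches node $0$.** Do the same along the path, stopping earlier if the shortfall of the first bank reaches zero.

**Lemma 4.1.** *If each bank has at most $k$ ticks, a session ends after $O(MNk)$ operations. At the end, the interval of each bank is a tick, and $I$ clears in the extended network.*

*Proof.* For $e=(u,v)$, the smallest and largest gaps on $I$ are
$$z_e^-=l_v-\gamma_eh_u-\kappa_e,\qquad z_e^+=h_v-\gamma_el_u-\kappa_e.$$
We show that shortfalls remain non-negative and that
$$f_e(z_e^-)\le x_e\le f_e(z_e^+)\quad\text{for every link }e. \tag{8}$$

Both hold initially, when every bank deposits $\Omega$ and draws nothing from its new lending facility. Events 2 and 3 preserve (8), because each target lies between the two sides of (8). They change no shortfall except that of the first bank in event 3, which decreases and stays non-negative.

Consider event 1 at $v$. Volumes entering $v$ are at least their targets, and volumes leaving $v$ are at most their targets. If $h_v=R_v$, then $v$ would draw $\Omega$ from its new lending facility and place nothing in its new deposit facility. Its shortfall would then be negative. So the next tick exists.

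On a link entering $v$, the new $z_e^-$ equals the old $z_e(h)$, and $z_e^+$ increases. On a link leaving $v$, the new $z_e^+$ equals the old $z_e(h)$, and $z_e^-$ decreases. Thus (8) is preserved.

Event 1 occurs at most $Nk$ times, and each target changes at most $2k$ times. A volume leaves its target only when the target changes. Every event 2 or 3 brings a volume to its target or removes a shortfall for good, so these events occur at most $6Mk+N$ times. With a list of open links at each bank, a walk costs $O(N)$ operations.

At the end $x$ is feasible. No bank is still at $[L_v,L_v]$, since (8) would then force a positive shortfall.

It remains to show that $x_e$ is a response to some gap in $[z_e^-,z_e^+]$. If $\rho_ex_e$ lies in this interval, take that gap. If $\rho_ex_e<z_e^-$, then (8) gives $\rho_ef_e(z_e^-)<z_e^-$. Hence $f_e(z_e^-)=\bar x_e$, and $x_e=\bar x_e$ is a response to $z_e^-$. The case $\rho_ex_e>z_e^+$ is symmetric. ∎

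### 4.2 Tick Halving

Fix an accuracy $0<\eta\le W$. In the *tick-halving dynamics*, each bank starts with the single tick $[L_v,R_v]$, and sessions are held one after another. If all final ticks of a session have width at most $\eta/K$, the dynamics stops and outputs $h$. Otherwise each bank splits its final tick into two equal parts and keeps all its other ticks.

**Theorem 4.2.** *For a nondegenerate network with $p_v^*\in[L_v,R_v]$ at every bank, tick halving stops after at most*
$$T=1+4N\big\lceil\log_2(K^2W/\eta)\big\rceil$$
*sessions and $O(MNT^2)$ operations. Its output is within $\eta$ of $p^*$.*

*Proof.* Every final box clears, by Lemma 4.1. When the dynamics stops, we have $\omega\le\eta/K$ in Lemma 3.2, so $\|h-p^*\|\le\eta$.

In any earlier session, some final tick is wider than $\eta/K$. Lemma 3.2 then gives $\omega>\eta/K^2$. So some bank finishes in a near tick wider than $\eta/K^2$, and it splits that tick.

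Every tick of bank $v$ is a cell of the partition of $[L_v,R_v]$ into $2^j$ equal parts, for some $j\ge0$. For each $j$, at most four of these cells are near. Only $\lceil\log_2(K^2W/\eta)\rceil$ values of $j$ give a width above $\eta/K^2$. A tick is split at most once, which bounds the number of sessions by $T$.

Each bank has at most $T$ ticks in any session, so Lemma 4.1 gives the bound on operations. ∎

## 5 Conclusion

Disagreement about credit risk removes the potential from the interbank lending game, but exact equilibria remain efficiently computable. Conservation of cash takes over the role of convexity: it forces any large error in a clearing box to appear as a wide tick near some bank's true rate. The corridor limits how far weights can differ on loans that are actually made, which gives a strongly polynomial bound for each fixed corridor with $r_{\min}>0$. We leave open whether the dependence on $\log\Gamma$ can be removed for all lending networks.

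## References

[1] J. Tong, B. de Keijzer, H. Wang and C. Ventre. Interbank lending games. AAMAS 2026. arXiv:2602.15186.

[2] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* 45, 2016.

[3] B. Cui, H. Li and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

[4] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34, 1986.

[5] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

[6] J. Garg and L. A. Végh. A strongly polynomial algorithm for linear exchange markets. STOC 2019.

[7] T. Harks and V. Timmermans. Equilibrium computation in resource allocation games. arXiv:1612.00190.

[8] T. Harks. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757.

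[9] M. Hajiaghayi and M. Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931.

[10] M. Gairing, B. Monien and K. Tiemann. Routing (un-)splittable flow in games with player-specific affine latency functions. *ACM Trans. Algorithms* 7, 2011.

[11] F. Meunier and T. Pradeau. Computing solutions of the multiclass network equilibrium problem with affine cost functions. arXiv:1412.6496.

[12] A. Galichon, L. Samuelson and L. Vernet. Monotone comparative statics for equilibrium problems. Preprint, 2022.

[13] T. Fleiner, R. Jagadeesan, Z. Jankó and A. Teytelboym. Trading networks with frictions. *Econometrica* 87, 2019.

[14] E. Balkanski, C. En and Y. Faenza. An algorithm for the assignment game beyond additive valuations. arXiv:2406.13620.

[15] E. R. Arunachaleswaran, S. Barman and N. Rathi. Fully polynomial-time approximation schemes for fair rent division. SODA 2019.

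[16] W. C. Rheinboldt. On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. *J. Math. Anal. Appl.* 32, 1970.

[17] G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica* 53, 1985.

[18] V. P. Crawford and E. M. Knoer. Job matching with heterogeneous firms and workers. *Econometrica* 49, 1981.

[19] Á. Cseh and J. Matuschke. New and simple algorithms for stable flow problems. *Algorithmica* 81, 2019.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

## A Proof of Lemma 3.1

Let $x^0$ be feasible. Choose $B>0$ with $|\kappa_e+\rho_ex_e|\le B$ for all links and all volumes within the bounds. Restrict the rates of the banks to $[-KB,KB]$.

Map $(p,x)$ to the set of pairs $(p',x')$ in which each $x'_e$ is a response to $z_e(p)$ and each $p'_v$ maximises its product with the shortfall of $v$ under $x$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $(p,x)$. There, a bank with positive shortfall has rate $KB$, and a bank with negative shortfall has rate $-KB$.

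Suppose that bank $v$ has a positive shortfall. Decompose $x^0-x$ into paths and cycles. Some simple path leads to $v$ from node $0$ or from a bank with negative shortfall. Its forward links have $x_e<\bar x_e$, and its backward links have $x_e>\underline x_e$.

By (1), each step $u\to w$ of this path satisfies $p_w\le\gamma_ep_u+B$ or $p_w\le(p_u+B)/\gamma_e$. Hence $\max\{B,p_w\}\le2\Gamma\max\{B,p_u\}$. The path starts at a non-positive rate, so $p_v\le(2\Gamma)^NB<KB$, a contradiction.

Reversing the path and negating the rates excludes a negative shortfall in the same way. So $x$ is feasible. ∎

## B Proof of Lemma 3.4

For $t\ge0$, let $X_e(t)$ be the interval of all responses to gaps within $t$ of $z_e(\hat p)$. Call $t$ *sufficient* if some feasible flow has $x_e\in X_e(t)$ on every link. One maximum flow computation tests this. We show that there is a least sufficient value $t^*$, and we compute $\Delta\in[t^*,Mt^*]$.

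This proves the l### lemma. The flow $x^*$ shows that $t^*\le2\Gamma\|\hat p-p^*\|$. Conversely, every gap has coefficient $\pm1$ on the rate of some bank, so the box of radius $t^*$ about $\hat p$ clears. Lemma 3.2 then gives $\|\hat p-p^*\|\le2Kt^*$. If $t^*=0$, the flow found by the test forms an equilibrium with $\hat p$.

Sort $0$ and all numbers $|z_e(\hat p)-\rho_e\underline x_e|$ and $|z_e(\hat p)-\rho_e\bar x_e|$ as $0=t_0<t_1<\cdots$. The largest is sufficient, because there each $X_e(t)$ is the whole range of the link. Find the first sufficient $t_i$. If $i=0$, return $\Delta=0$.

Otherwise, each endpoint of each $X_e(t)$ moves outwards on $[t_{i-1},t_i)$ at a constant speed, either $0$ or $1/\rho_e$. Put $b_0=-\sum_{v\neq0}b_v$. For $S\subseteq V$, define
$$D(S)=\sum_{v\in S}b_v-\sum_{e\text{ enters }S}\max X_e(t_{i-1})+\sum_{e\text{ leaves }S}\min X_e(t_{i-1}).$$
Let $\lambda(S)$ be the sum, and $\mu(S)$ the maximum, of the speeds of the endpoints in this expression.

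Hoffman's theorem [20] states that a flow with given bounds exists exactly when no set's need exceeds its largest possible net inflow. Hence
$$t^*=\min\Big\{t_i,\ t_{i-1}+\max_{S:\,D(S)>0}\frac{D(S)}{\lambda(S)}\Big\},$$
where division by zero gives $\infty$. Define $\Delta$ by the same formula with $\mu$ in place of $\lambda$. Since $\mu\le\lambda\le M\mu$, we have $t^*\le\Delta\le Mt^*$.

To compute $\Delta$, let $a$ range over the at most $M+1$ possible speeds. For each $a$, find $D_a=\max\{D(S):\mu(S)\le a\}$. This is one minimum cut computation, in which every bound moving faster than $a$ is made infinite. The maximum in the formula for $\Delta$ equals $\max\{D_a/a:D_a>0\}$. ∎

## C Completing the Proof of Theorem 3.5

**Degenerate networks.** For $\varepsilon>0$, increase the need of every bank by $\varepsilon$, and widen both bounds of every link by $(N+1)\varepsilon$. The network stays feasible, because sending the extra cash from node $0$ along a spanning tree changes each volume by at most $N\varepsilon$.

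Suppose that the free links of some feasible flow do not connect $V$. Then there is a nonempty set $S$ of banks whose boundary links are all at their bounds. Summing the needs over $S$ gives
$$\sum_{v\in S}b_v+|S|\varepsilon=\beta+k(N+1)\varepsilon,$$
where $\beta$ is a signed sum of original bounds and $k$ is an integer with $|k|\le M$. Since $1\le|S|\le N$, the two coefficients of $\varepsilon$ differ. Only finitely many values of $\varepsilon$ satisfy such an equation, so the network is nondegenerate for all sufficiently small $\varepsilon$.

We keep $\varepsilon$ symbolic. Algorithm 1 only adds and compares quantities derived from the needs, bounds and spreads, or multiplies them by numbers independent of those data. Each such quantity has the form $a+a'\varepsilon$. We store it as the pair $(a,a')$ and compare pairs lexicographically.

Any finite initial part of this run agrees with the ordinary run for all sufficiently small $\varepsilon$. The run therefore ends within the stated bound, and its output is an equilibrium for all sufficiently small $\varepsilon$. Feasibility and condition (1) are preserved in the limit. Setting $\varepsilon=0$ thus gives an equilibrium of the original network.

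**Size of the numbers.** Only the sets $E^-$ and $E^+$ pass from one iteration to the next. The trial system is formed from input numbers, so Gaussian elimination solves it using numbers of polynomial size [20].

Maximum flow computations only add and subtract their input values. Once these values are put over a common denominator, each operation adds at most one bit. Hence $\Delta$ and $\eta$ have polynomial size.

Each tick endpoint arises from at most $T$ halvings, and $T$ is polynomial in the input length. So all targets have polynomial size. A session only adds and subtracts needs and polynomially many targets, and the same argument bounds its volumes. These bounds apply to both entries of each symbolic pair. ∎
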